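\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{method}{Method}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\em Proof.}}{\hfill$\square$\par\medskip}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathcal E}
\newcommand{\J}{\mathcal J}
\newcommand{\Z}{\mathbb Z}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Survival-weighted diagonal and circulant preconditioning for Toeplitz-plus-diagonal M-matrices with arbitrary nonnegative diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearly implicit schemes for repulsive space fractional nonlinear Schr\"odinger equations lead to Toeplitz-plus-diagonal systems. We construct a preconditioner that needs neither smoothness nor smallness of the diagonal. Let $T$ be symmetric with nonpositive off-diagonal entries and nonnegative row sums, let $D\ge0$ be diagonal, and let $T+D$ be nonsingular with condition number $\kappa$. The preconditioner is a sum of $\mathcal O(\log\kappa)$ diagonally scaled shifted inverses of $T$. It reduces the condition number to $\mathcal O((\log\log\kappa)^2)$, with an absolute constant. For a discrete fractional Laplacian of order $0<\alpha\le2$ with isotropic decay, on any finite subset of a $d$-dimensional grid, the preconditioned condition number is bounded independently of the mesh size, the subset and $D$. If $T$ is multilevel Toeplitz with a diagonally dominant stencil, the preconditioner is constructed and applied deterministically, with a number of FFTs that is polylogarithmic in $\kappa$ and the matrix order. In contrast, we give a circulant example on which every linear iteration built from functions of $T$ and functions of $D$ needs $\Omega(\sqrt\kappa)$ steps.

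\bigskip
{\bf Key words.} circulant matrix, fractional Laplacian, Hardy inequality, M-matrix, preconditioning, repulsive nonlinearity, Toeplitz-plus-diagonal matrix

\bigskip
{\bf MSC codes.} 65F08, 65F10, 65M22, 15B05
\end{abstract}

\section{Introduction}

The space fractional Schr\"odinger equation describes waves whose dispersion is governed by the nonlocal operator $(-\Delta)^{\alpha/2}$. Two interacting waves satisfy
\[
\begin{cases}
\imath u_t-\gamma(-\Delta)^{\alpha/2}u+\rho(|u|^2+\beta|v|^2)u=0,\\
\imath v_t-\gamma(-\Delta)^{\alpha/2}v+\rho(|v|^2+\beta|u|^2)v=0,
\end{cases}
\]
where $\gamma>0$ and $\beta\ge0$, and the interaction is repulsive when $\rho<0$. In this case each time step of the linearly implicit conservative difference (LICD) scheme \cite{WXY} requires the solution of systems
\begin{equation}\label{eq:complex}
(T+D-\imath I)\,\mathbf u=\mathbf f .
\end{equation}
Here $T$ is the Toeplitz matrix of the fractional centered difference, and $D\ge0$ is diagonal. (Our $D$ is the negative of the one in \cite{ZYC}.) Solving (\ref{eq:complex}) reduces to preconditioning the real matrix $T+D+I$; see Section \ref{sec:impl}. A small $D$ causes little difficulty. Strong repulsion, external traps and obstacles, however, produce large or rough diagonals, and an irregular domain acts as an infinite one.

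Several preconditioners use the Toeplitz-plus-diagonal structure. Chan and Ng \cite{CN} replace $T$ by a band matrix determined by the zeros of its generating function. Ng and Pan \cite{NP} combine shifted circulants with diagonal weights obtained by interpolating in the entries of $D$. Their approach is intended for slowly varying diagonals and rapidly decaying Toeplitz entries. Bai, Lu and Pan \cite{BLP} alternate between the shifted matrices $\omega I+D$ and $\omega I+T$, and approximate the latter by a circulant.

For (\ref{eq:complex}), Zhang, Yang and Chen \cite{ZYC} developed the diagonal and normal with Toeplitz-block (DNTB) splitting and its circulant version. They proved that the splitting iteration converges for every $\omega>0$, observed iteration counts that grow under mesh refinement, and listed higher dimensions and variable coefficients as future work. Attractive nonlinearities and sine transforms were treated afterwards in \cite{CY,CYZ}. Since $T$ and $D$ do not commute, the classical theory of multiple shifts is not available; see \cite{BV,Wid} for this difficulty in alternating direction methods.

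We ask whether shifted solves with $T$ and diagonal scalings suffice for \emph{every} $D\ge0$. They do, provided the scalings are taken from the vectors
\[
\chi^\omega=\omega(\omega I+T+D)^{-1}\one .
\]
The entry $\chi^\omega(x)$ is the probability that the random walk generated by $-(T+D)$, started at $x$, survives an exponential time of mean $1/\omega$. If $T\one=0$ and $D$ is constant, then $\diag\chi^\omega=\omega(\omega I+D)^{-1}$, the diagonal factor of the splittings above. In general $\chi^\omega$ also records the size and arrangement of the obstacles near $x$.

Let $T$ be symmetric with nonpositive off-diagonal entries and nonnegative row sums, and let $H=T+D$ be nonsingular with condition number $\kappa$. We define a survival-weighted (SW) preconditioner $P\approx H^{-1}$ with $\mathcal O(\log\kappa)$ terms and prove the following.
\begin{itemize}
\item[1.] The condition number of $PH$ is $\mathcal O((\log\log\kappa)^2)$, with an absolute constant (Theorem \ref{thm:main}). Nothing is assumed about the dimension, the decay of the entries of $T$, the domain or the variation of $D$.
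\item[2.] For discrete fractional Laplacians of order $0<\alpha\le2$ with isotropic decay, it is bounded uniformly over all mesh sizes, all finite subsets of the grid and all $D\ge0$ (Theorem \ref{thm:frac}).
\item[3.] The weights can be computed by the method itself. If $T$ is multilevel Toeplitz with a diagonally dominant stencil, polylogarithmically many FFTs suffice for both construction and application (Theorem \ref{thm:setup} and Corollary \ref{cor:nls}).
\item[4.] In the generality of item 1, linear methods built from functions of $T$ and functions of $D$ need $\Omega(\sqrt\kappa)$ steps (Theorem \ref{thm:sqrt}). Among sums of scaled shifted inverses of $T$, the product of the number of terms and the condition number attained by $P$ is optimal in the worst case, up to a factor $\mathcal O((\log\log\kappa)^2)$ (Theorem \ref{thm:terms}).
\end{itemize}

Nearly linear complexity for diagonally dominant systems is not new in itself. Randomized graph solvers \cite{ST} achieve it in terms of the number of nonzero entries, and dense kernels can be sparsified first. Multilevel methods also handle unresolved boundaries under geometric conditions \cite{KY}. What we add is a deterministic reduction from an arbitrary diagonal and domain to shifted solves with $T$ alone, which we have not found in the literature.

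Several ideas come from elsewhere. The vector $H^{-1}\one$ is the landscape function of Filoche and Mayboroda \cite{FM}, studied for M-matrices in \cite{FMT}. Survival probabilities factor Dirichlet heat kernels on sufficiently regular domains \cite{Var,BGR}, and this suggested our weights. The proofs use stable decompositions \cite{Xu}, the ground state identity, a Caccioppoli estimate, and an argument modeled on Wiener's criterion.

Section 2 defines the preconditioner. Section 3 proves the general bounds, and Section 4 treats the fractional Laplacian. Implementation and complexity are discussed in Section 5, lower bounds in Section 6, and remaining questions in Section 7.

\section{The linear systems and the SW preconditioner}

Let $\Omega$ be an index set with $n$ elements. We consider real matrices on $\Omega$ satisfying
\begin{equation}\label{eq:H}
H=H^\top\succ0,\qquad w_{xy}:=-H_{xy}\ge0\quad(x\ne y),\qquad \nu:=H\one\ge0 .
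\end{equation}
Products, powers and inequalities of vectors are entrywise, $\preceq$ is the Loewner order, and $\|f\|_A^2=\langle Af,f\rangle$. We write $\omega+H$ for $\omega I+H$. The letters $c$ and $C$ denote positive constants, which are absolute except in Section 4.

For an edge $e=\{x,y\}$, oriented as convenient, put $\delta f=f(x)-f(y)$ and $\overline f=(f(x)+f(y))/2$. With $N=H-\diag\nu$,
\[
\E(f):=\langle Nf,f\rangle=\sum_ew_e(\delta f)^2,\qquad \|f\|_H^2=\E(f)+\langle\nu,f^2\rangle .
\]
Expanding both sides verifies the ground state identity
\begin{equation}\label{eq:gs}
\|uf\|_{\omega+H}^2=\sum_ew_e\,u(x)u(y)(\delta f)^2+\langle(\omega+H)u,\,uf^2\rangle .
\end{equation}

A family of symmetric matrices $S(\omega)$, $\omega>0$, is called \emph{admissible} if
\begin{equation}\label{eq:adm}
(\omega+H)^{-1}\preceq S(\omega)\preceq(\omega+N)^{-1}.
\end{equation}

\begin{lemma}\label{lem:adm}
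Let $\widehat T$ be a symmetric matrix on a finite set containing $\Omega$, with nonpositive off-diagonal entries and nonnegative row sums. Let $T=\widehat T_{\Omega\Omega}$ and $H=T+D\succ0$, where $D\ge0$ is diagonal. Then $S(\omega)=[(\omega+\widehat T)^{-1}]_{\Omega\Omega}$ is admissible.
\end{lemma}
\begin{proof}
By the Schur complement formula, $\langle S(\omega)^{-1}f,f\rangle$ is the minimum of $\|\hat f\|^2_{\omega+\widehat T}$ over all extensions $\hat f$ of $f$. Extension by zero shows that it is at most $\|f\|_{\omega+H}^2$. Keeping only the edges inside $\Omega$ shows that it is at least $\E(f)+\omega\|f\|^2$.
\end{proof}

In particular, $S(\omega)=(\omega+T)^{-1}$ is admissible. For the case of main interest, let $\Omega$ be any subset of a box with $M_1\times\dots\times M_d$ grid points, and let
\begin{equation}\label{eq:stencil}
T=(t_{x-y})_{x,y\in\Omega},\qquad t_z=t_{-z}\le0\quad(z\neq0),\qquad t_0\ge\sum_{z\ne0}|t_z| .
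\end{equation}
We then say that $T$ has a \emph{diagonally dominant stencil}. The fractional centered difference has one. We may take for $\widehat T$ the $d$-level circulant of order $2^dM_1\cdots M_d$ with entries $t_z$ for $|z_i|<M_i$ and zeros elsewhere. A product with $S(\omega)$ or $H$ then costs two FFTs of that order.

\begin{method}[The SW preconditioner]\label{meth}
Choose shifts $\omega_0,\dots,\omega_L$ with
\begin{equation}\label{eq:shifts}
0<\omega_0\le\lambda_{\min}(H),\qquad 2\le\omega_j/\omega_{j-1}\le3,\qquad \omega_L\ge\|\nu\|_\infty .
\end{equation}
Put $\chi_{-1}=0$ and, for $0\le j\le L$,
\[
\chi_j=\omega_j(\omega_j+H)^{-1}\one,\qquad \psi_j=\chi_j-\chi_{j-1},\qquad \phi_j=\chi_j\sqrt{\psi_j}.
\]
For an admissible family $S$, define
\[
P=\sum_{j=0}^L\diag(\phi_j)\,S(\omega_j)\,\diag(\phi_j).
\]
\end{method}

Since $\|\nu\|_\infty\le\|H\|$, one can take $L\le\log_2(\|H\|/\omega_0)+1$. Set $\zeta_j=\one-\chi_j$ and $\omega_{-1}=0$. For $0\le j\le L$, direct computation gives
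\begin{equation}\label{eq:basic}
H\chi_j=\omega_j\zeta_j,\qquad \zeta_j=(\omega_j+H)^{-1}\nu,\qquad(\omega_j+H)\psi_j=(\omega_j-\omega_{j-1})\zeta_{j-1}.
\end{equation}
The inverse of $\omega+H$ is entrywise positive on each irreducible block, and $\nu$ is nonzero on each block. Together with $\nu\le\omega_L$, this yields
\[
0<\chi_j<1,\qquad 0<\psi_j\le\zeta_{j-1},\qquad \tfrac12\le\chi_L=\sum_j\psi_j<1 .
\]

\section{Spectral bounds for arbitrary diagonals}

We begin with the upper bound.

\begin{lemma}\label{lem:upper}
For all vectors $f_0,\dots,f_L$,
\begin{equation}\label{eq:upper}
\Big\|\sum_j\phi_jf_j\Big\|_H^2\le4\sum_j\|f_j\|_{\omega_j+N}^2 .
\end{equation}
Consequently $P\preceq4H^{-1}$.
\end{lemma}
\begin{proof}
Put $g_j=\chi_jf_j$ and $g=\sum_j\sqrt{\psi_j}\,g_j$. Identity (\ref{eq:gs}) with $u=\chi_j$ gives $\|g_j\|_{\omega_j+H}\le\|f_j\|_{\omega_j+N}$.

On an edge, let $a_j=\sqrt{\psi_j(x)}$, $b_j=\sqrt{\psi_j(y)}$ and $r_j=(b_j/a_j)g_j(x)-(a_j/b_j)g_j(y)$. Since $(\omega_j+H)\psi_j\ge0$, identity (\ref{eq:gs}) with $u=\psi_j$ and $f=g_j/\psi_j$ gives
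\[
\sum_ew_er_j^2\le\|g_j\|_{\omega_j+H}^2 .
\]
Moreover,
\[
\delta(\sqrt{\psi_j}\,g_j)=\frac{a_j^2+a_jb_j+b_j^2}{a_j+b_j}\,\delta g_j-\frac{a_jb_j}{a_j+b_j}\,r_j .
\]
The squares of the two coefficients are at most $\frac98(a_j^2+b_j^2)$ and $\frac18(a_j^2+b_j^2)$, and $\sum_j(a_j^2+b_j^2)\le2$. The Cauchy--Schwarz inequality therefore gives
\[
(\delta g)^2\le3\sum_j(\delta g_j)^2+\sum_jr_j^2,\qquad g^2\le\sum_jg_j^2 .
\]
Summing with the weights $w_e$ and $\nu$ proves (\ref{eq:upper}). Taking $f_j=S(\omega_j)(\phi_jf)$ and using (\ref{eq:adm}), we obtain $\|Pf\|_H^2\le4\langle Pf,f\rangle$. Hence $P\preceq4H^{-1}$.
\end{proof}

The lower bound rests on the following Hardy inequality. It controls all shifts simultaneously, with a constant that does not depend on their number.

\begin{lemma}\label{lem:hardy}
For every vector $g$,
\begin{align}
\sum_{j=0}^L\omega_j\langle\zeta_{j-1}^3,g^2\rangle&\le217\,\|g\|_H^2,\label{eq:hardy1}\\
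\sum_ew_e\,\overline{g^2}\,\sum_{j=0}^L\overline{\psi_j}\,\big[(\delta\chi_{j-1})^2+(\delta\chi_j)^2\big]&\le96\,\|g\|_H^2.\label{eq:hardy2}
\end{align}
\end{lemma}
\begin{proof}
Put $\chi_{L+1}=\one$ and $\psi_{L+1}=\zeta_L$, and interpolate linearly to obtain $\chi_s$ for $-1\le s\le L+1$. Then $H\chi_s\ge0$, and each entry of $\chi_s$ increases from $0$ to $1$. All integrals below are taken over $s$. Define
\begin{align*}
\mathcal D_{xy}&=\int(1-\chi_s(x))\,(\chi_s(y)-\chi_s(x))\,d\chi_s(x),\\
W(x)&=\int(1-\chi_s(x))\,(H\chi_s)(x)\,d\chi_s(x).
\end{align*}
Since $-N\chi_s=\nu\chi_s-H\chi_s$, we have $\sum_yw_{xy}\mathcal D_{xy}=\nu(x)/6-W(x)$. Multiplying by $g(x)^2$ and summing gives
\begin{equation}\label{eq:twopoint}
\langle W,g^2\rangle+\sum_ew_e\Big[(\mathcal D_{xy}+\mathcal D_{yx})\,\overline{g^2}+(\mathcal D_{xy}-\mathcal D_{yx})\,\overline g\,\delta g\Big]=\tfrac16\langle\nu,g^2\rangle .
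\end{equation}
On a fixed edge put $z=\delta\chi_s$, $m=\overline{\chi_s}$ and $Z_e=\int z^2\,dm$. The function $z$ vanishes at both endpoints, so two integrations by parts give
\[
\mathcal D_{xy}+\mathcal D_{yx}=-\int z\,d\big(z(1-m)\big)=\int z(1-m)\,dz=\tfrac12Z_e .
\]
Also $|\mathcal D_{xy}-\mathcal D_{yx}|\le2\int|z|\,dm\le2\sqrt{Z_e}$. The bracket in (\ref{eq:twopoint}) is thus at least $\frac14Z_e\overline{g^2}-4(\delta g)^2$, and
\begin{equation}\label{eq:WZ}
\langle W,g^2\rangle+\tfrac14\sum_ew_eZ_e\,\overline{g^2}\le4\|g\|_H^2 .
\end{equation}
As $z$ and $m$ are linear on $[j-1,j]$, this interval contributes at least $\frac16\overline{\psi_j}[(\delta\chi_{j-1})^2+(\delta\chi_j)^2]$ to $Z_e$. This proves (\ref{eq:hardy2}).

For $1\le j\le L+1$ and $s\in[j-1,j]$ we have $1-\chi_s\ge(j-s)\zeta_{j-1}$ and $H\chi_s\ge(j-s)\omega_{j-1}\zeta_{j-1}$. Hence $W\ge\frac13\sum_{j=1}^{L+1}\omega_{j-1}\zeta_{j-1}^2\psi_j$. Telescoping gives $\zeta_i^3\le3\sum_{j>i}\zeta_{j-1}^2\psi_j$, and $\sum_{i<j}\omega_i\le2\omega_{j-1}$. Therefore $\sum_{i=0}^L\omega_i\zeta_i^3\le18W$, and
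\[
\sum_{j=0}^L\omega_j\zeta_{j-1}^3\le\omega_0+54W .
\]
Now (\ref{eq:hardy1}) follows from (\ref{eq:WZ}) and $\omega_0\le\lambda_{\min}(H)$.
\end{proof}

For $0\le j\le L$, introduce the cutoffs $F_j=(\chi_j-\frac18)_+\,\zeta_{j-1}$. They satisfy $0\le F_j\le\zeta_{j-1}$ and $|\delta F_j|\le|\delta\chi_{j-1}|+|\delta\chi_j|$. With $h_j=F_jg$, the product rule $\delta h_j=\overline{F_j}\,\delta g+\overline g\,\delta F_j$ and Lemma \ref{lem:hardy} give
\begin{equation}\label{eq:cut}
\sum_{j=0}^L\Big[\omega_j\langle\zeta_{j-1},h_j^2\rangle+\sum_ew_e\,\overline{\psi_j}\,(\delta h_j)^2\Big]\le C\|g\|_H^2 .
\end{equation}
For $x\in\Omega$ let
\[
\J(x)=\{0\le j\le L:\ \chi_j(x)\ge\tfrac14,\ \chi_{j-1}(x)\le\tfrac12\}.
\]
This is an interval of integers, and the corresponding intervals $[\chi_{j-1}(x),\chi_j(x)]$ cover $[\frac14,\frac12]$. Thus
\begin{equation}\label{eq:J}
\sum_{j\in\J(x)}\psi_j(x)\ge\tfrac14,\qquad \chi_j(x)F_j(x)\ge\tfrac1{64}\quad\text{for }j\in\J(x).
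\end{equation}

\begin{lemma}\label{lem:crit}
Suppose that vectors $s_0,\dots,s_L\ge0$ and constants $b>0$, $K\ge1$ satisfy
\begin{itemize}
\item[(a)] $s_j(x)^2\le\psi_j(x)$ whenever $F_j(x)>0$;
\item[(b)] $\sum_{j\in\J(x)}s_j(x)^2\ge b$ for all $x$;
\item[(c)] $\sum_j\E(s_jF_jg)\le K\|g\|_H^2$ for all $g$.
\end{itemize}
Then $P\succeq c\,b^4K^{-1}H^{-1}$.
\end{lemma}
\begin{proof}
Put $\theta_j=s_jF_j$. By (a), $\sum_j\theta_j^2\le1$ and $\theta_j^2\le\zeta_{j-1}^3$. Hence (c) and (\ref{eq:hardy1}) give
\[
\sum_j\|\theta_jg\|_{\omega_j+H}^2\le CK\|g\|_H^2 .
\]
Let $m=\sum_j\phi_j\theta_j$. By (a), (b) and (\ref{eq:J}), we have $b/64\le m\le1$. Inequality (\ref{eq:upper}) gives $\E(mg)\le CK\|g\|_H^2$. Since $g(y)\,\delta m=\delta(mg)-m(x)\,\delta g$, it follows that
\[
\sum_ew_e\,g(y)^2(\delta m)^2\le CK\|g\|_H^2 .
\]
The vectors $f_j=\theta_jg/m$ satisfy $g=\sum_j\phi_jf_j$ and
\[
\delta f_j=\frac{\delta(\theta_jg)}{m(x)}-\frac{\theta_j(y)\,g(y)\,\delta m}{m(x)m(y)} .
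\]
Therefore $\sum_j\|f_j\|^2_{\omega_j+H}\le CKb^{-4}\|g\|_H^2$. With $r=Hg$, the Cauchy--Schwarz inequality and (\ref{eq:adm}) yield
\[
\|g\|_H^2=\sum_j\langle\phi_jr,f_j\rangle\le\langle Pr,r\rangle^{1/2}\big(CKb^{-4}\|g\|_H^2\big)^{1/2}.
\]
As $\|g\|_H^2=\langle H^{-1}r,r\rangle$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every $H$ satisfying (\ref{eq:H}), all shifts satisfying (\ref{eq:shifts}) and every admissible family $S$,
\[
\frac{c}{\log^2(L+2)}\,H^{-1}\preceq P\preceq4H^{-1}.
\]
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{lem:upper}. For the lower bound we apply Lemma \ref{lem:crit} with
\[
\sigma=\frac1{8(L+1)},\qquad s_j=\sqrt{\psi_j+\sigma}-\sqrt\sigma .
\]
Condition (a) is immediate. The levels with $\psi_j(x)<\sigma$ contribute at most $\frac18$ to the sum in (\ref{eq:J}), and on the other levels $s_j(x)^2\ge\psi_j(x)/6$. So (b) holds with $b=1/48$.

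For (c), fix $j$ and write $\psi$, $s$, $h$ for $\psi_j$, $s_j$, $F_jg$. Let $\ell=\log(1+\psi/\sigma)$ and $\Lambda=\log(1+1/\sigma)\ge1$. Then $0\le\ell\le\Lambda$. Considering $\psi\ge\sigma$ and $\psi<\sigma$ separately gives $(\psi+\sigma)\ell^2\le2\Lambda^2\psi$.

Orient each edge so that $\psi(x)\ge\psi(y)$. The inequality between the logarithmic and arithmetic means gives $\delta\psi\,\delta\ell\ge4(\delta s)^2$. Also $0\le\delta\psi\le2\sqrt{\psi(x)+\sigma}\,\delta s$, and
\[
\delta(\ell h^2)=h(y)^2\,\delta\ell+\ell(x)\big(2h(y)\,\delta h+(\delta h)^2\big).
\]
With $a=h(y)\,\delta s$, we obtain
\[
\delta\psi\,\delta(\ell h^2)\ge4a^2-4|a|\sqrt{\psi(x)+\sigma}\,\ell(x)|\delta h|\ge2a^2-4\Lambda^2\psi(x)(\delta h)^2 .
\]
Since $\delta(sh)=a+s(x)\,\delta h$ and $s(x)^2\le\psi(x)\le2\overline\psi$,
\[
(\delta(sh))^2\le\delta\psi\,\delta(\ell h^2)+12\Lambda^2\,\overline\psi\,(\delta h)^2 .
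\]
The weighted sum of the first term on the right is $\langle N\psi,\ell h^2\rangle$. By (\ref{eq:basic}), $N\psi\le(\omega_j+H)\psi\le\omega_j\zeta_{j-1}$. Hence
\[
\E(s_jh_j)\le\Lambda\,\omega_j\langle\zeta_{j-1},h_j^2\rangle+12\Lambda^2\sum_ew_e\,\overline{\psi_j}\,(\delta h_j)^2 .
\]
Summing over $j$ and using (\ref{eq:cut}) gives (c) with $K=C\Lambda^2\le C\log^2(L+2)$.
\end{proof}

\begin{remark}
Let $\omega_0$ be comparable to $\lambda_{\min}(H)$, and let $L$ be minimal. By Theorem \ref{thm:main}, the preconditioned conjugate gradient (PCG) method reduces the energy norm of the error by a factor $\varepsilon$ in $\mathcal O(\log\log\kappa\,\log(1/\varepsilon))$ iterations. Each iteration uses $\mathcal O(\log\kappa)$ shifted solves, which are independent of one another.
\end{remark}

\section{Uniform bounds for the discrete fractional Laplacian}

We now remove the factor $\log^2(L+2)$ for the operators that motivate the paper. Let
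\[
(\mathsf Tf)(x)=\sum_{z\ne0}w_z\big(f(x)-f(x+z)\big),\qquad x\in\Z^d,\qquad w_z=w_{-z}.
\]
We call $\mathsf T$ a \emph{discrete fractional Laplacian of order $\alpha$ with isotropic decay} in either of two cases:
\begin{itemize}
\item $0<\alpha<2$ and $c_w^{-1}\le w_z|z|^{d+\alpha}\le c_w$ for all $z\ne0$;
\item $\alpha=2$, with $w_z=1$ for $|z|=1$ and $w_z=0$ otherwise.
\end{itemize}
The fractional centered difference in (\ref{eq:complex}) is of this type, with $d=1$. In this section the constants may depend on $d$, $\alpha$ and $c_w$.

We use the standard bounds for the kernel $p_t$ of $e^{-t\mathsf T}$:
\begin{equation}\label{eq:hk}
\begin{aligned}
p_t(z)&\le C\min\{1,\ t^{-d/\alpha},\ t|z|^{-d-\alpha}\},\\
p_t(z)&\ge c_k\min\{1,\ t^{-d/\alpha}\}\qquad\text{for }|z|\le kt^{1/\alpha},
\end{aligned}
\end{equation}
where $k>0$ is arbitrary. For $\alpha=2$ these are classical estimates for the simple random walk. For $\alpha<2$ they follow from the discrete-time bounds of Bass and Levin \cite[Theorem 1.1]{BL} by averaging over the Poisson number of jumps.

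Let $G_\omega=\int_0^\infty e^{-\omega t}p_t\,dt$ be the kernel of $(\omega+\mathsf T)^{-1}$, and put $v(\omega)=\min\{1,\omega^{d/\alpha}\}$. Integrating (\ref{eq:hk}) gives
\begin{equation}\label{eq:green}
G_\omega(z)\ge c_k\,\frac{v(\omega)}{\omega}\quad\text{for }|z|\le k\omega^{-1/\alpha},\qquad
\omega\sum_{|z|>k\omega^{-1/\alpha}}G_\omega(z)\le Ck^{-\alpha}.
\end{equation}

\begin{theorem}\label{thm:frac}
Let $\mathsf T$ be a discrete fractional Laplacian of order $0<\alpha\le2$ with isotropic decay. Let $\Omega\subset\Z^d$ be finite, let $\mu>0$, let $D\ge0$ be diagonal, and put $H=\mu\mathsf T_{\Omega\Omega}+D$. If the shifts $\omega_j=2^j\omega_0$ satisfy (\ref{eq:shifts}) and $S$ is admissible, then
\[
c\,H^{-1}\preceq P\preceq4H^{-1},
\]
where $c>0$ depends only on $d$, $\alpha$ and $c_w$.
\end{theorem}
\begin{proof}
Dividing $H$ and the shifts by $\mu$ leaves the weights unchanged, so we take $\mu=1$. Extend $\chi^\omega=\omega(\omega+H)^{-1}\one$ by zero to $\Z^d$, and put $\zeta^\omega=1-\chi^\omega$. The vectors $\zeta_j$ are extended accordingly, with $\zeta_{-1}=1$. The maximum principle gives
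\begin{equation}\label{eq:dom}
0\le[(\omega+H)^{-1}]_{xy}\le G_\omega(x-y).
\end{equation}
Let $R_j=\omega_j^{-1/\alpha}$, and fix $k\ge1$ so that the second bound in (\ref{eq:green}) is at most $\frac1{16}$. We apply Lemma \ref{lem:crit} with
\[
a_j(z)=\min_{|y-z|\le(k+1)R_j}\zeta_{j-1}(y),\qquad
s_j(x)=\frac16\max_{z\in\Z^d}\Big(1-\frac{|x-z|}{R_j}\Big)_+\sqrt{a_j(z)} .
\]

\emph{Condition (a).} Let $F_j(x)>0$. Row $x$ of $\omega_j(\omega_j+H)^{-1}$ has sum $\chi_j(x)>\frac18$. By (\ref{eq:dom}), its entries with $|y-x|>kR_j$ sum to at most $\frac1{16}$. By (\ref{eq:basic}), $\psi_j\ge\frac12\omega_j(\omega_j+H)^{-1}\zeta_{j-1}$. Hence
\begin{equation}\label{eq:apsi}
\psi_j(x)\ge a_j(z)/32\qquad\text{whenever }|z-x|\le R_j,
\end{equation}
and (a) follows.

\emph{Condition (c).} Put $h_j=F_jg$, orient an edge so that $s_j(x)\ge s_j(y)$, and write
\[
\delta(s_jh_j)=h_j(x)\,\delta s_j+s_j(y)\,\delta h_j .
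\]
Suppose first that $F_j(x)>0$. Using the maximizer for $s_j(x)$ as a competitor for $s_j(y)$, we get from (\ref{eq:apsi})
\[
0\le\delta s_j\le\sqrt{\psi_j(x)}\,\min\{1,|x-y|/R_j\},\qquad s_j(y)^2\le\psi_j(x).
\]
If $F_j(x)=0$, the first term vanishes, and either $\delta h_j=0$ or $s_j(y)^2\le\psi_j(y)$. In both cases
\[
(\delta(s_jh_j))^2\le2\psi_j(x)h_j(x)^2\min\{1,|x-y|^2/R_j^2\}+4\,\overline{\psi_j}\,(\delta h_j)^2 .
\]
We have $\sum_zw_z\min\{1,|z|^2/R_j^2\}\le C\omega_j$ and $\psi_j\le\zeta_{j-1}$. So (\ref{eq:cut}) gives (c) with $K=C$.

\emph{Condition (b).} Fix $x\in\Omega$. Since $s_j(x)^2\ge a_j(x)/36$, it suffices to show that $\sum_{j\in\J(x)}a_j(x)\ge c$. We may assume $0\notin\J(x)$, because $a_0=1$.

Let $q^\omega=(\omega+\mathsf T)\zeta^\omega$, so that $\zeta^\omega=G_\omega*q^\omega$. Explicitly,
\[
q^\omega=D\chi^\omega\ \text{ on }\Omega,\qquad q^\omega(y)=\omega+\sum_{z\neq0}w_z\chi^\omega(y+z)\ \text{ for }y\notin\Omega .
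\]
The function $\chi^\omega$ is nondecreasing in $\omega$, and $\chi^\omega/\omega$ is nonincreasing. Therefore
\begin{equation}\label{eq:charge}
0\le q^\omega\le\max\{1,\omega/\lambda\}\,q^\lambda\qquad(\omega,\lambda>0).
\end{equation}
For $i\in\Z$ put $\lambda_i=2^{i-1}\omega_0$, so that $\lambda_j=\omega_{j-1}$ for $1\le j\le L$, and define
\[
A_i=\frac{v(\lambda_i)}{\lambda_i}\sum_{|y-x|\le\lambda_i^{-1/\alpha}}q^{\lambda_i}(y).
\]
Apply the first bound in (\ref{eq:green}) to $\zeta^{\lambda_i}(x)\le1$. Then apply it, together with (\ref{eq:charge}), to $\zeta^{\lambda_j}$ at the points within distance $(k+1)R_j$ of $x$. For every integer $r\geq1$ this gives
\begin{equation}\label{eq:A}
A_i\le C,\qquad A_i\le C_r\,a_j(x)\quad\text{if }1\le j\le L\text{ and }|i-j|\le r .
\end{equation}

In the other direction, the upper bound in (\ref{eq:hk}) implies
\[
p_t(z)\le C\sum_{i:\ \lambda_it\le1}\lambda_it\,v(\lambda_i)\,1_{\{|z|\le\lambda_i^{-1/\alpha}\}} .
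\]
Indeed, it is enough to keep the largest $\lambda_i$ with $1/\lambda_i\ge\max\{t,|z|^\alpha\}$. Since $G_\omega*G_\omega=\int_0^\infty te^{-\omega t}p_t\,dt$,
\[
(G_\omega*G_\omega)(z)\le C\sum_{i\in\Z}\frac{\lambda_i\,v(\lambda_i)}{\max\{\lambda_i,\omega\}^3}\,1_{\{|z|\le\lambda_i^{-1/\alpha}\}} .
\]
Take $\omega=\lambda_j$ with $1\le j\le L$. By (\ref{eq:basic}), (\ref{eq:dom}) and (\ref{eq:charge}),
\[
\psi_j(x)\le\omega\,(G_\omega*G_\omega*q^\omega)(x)\le C\sum_{i\in\Z}\frac{\omega\lambda_i}{\max\{\lambda_i,\omega\}^2}A_i=C\sum_{i\in\Z}2^{-|i-j|}A_i .
\]
Sum this over the interval $\J(x)$. Use the second bound in (\ref{eq:A}) for the indices $i$ within distance $r$ of $\J(x)$, and the first bound for all other $i$. By (\ref{eq:J}),
\[
\frac14\le C_r\sum_{j\in\J(x)}a_j(x)+C\,2^{-r}.
\]
A sufficiently large fixed $r$ gives (b). Lemmas \ref{lem:upper} and \ref{lem:crit} complete the proof.
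\end{proof}

\begin{remark}
The same $P$ gives a uniformly bounded condition number for any matrix that is uniformly spectrally equivalent to $H$. One example is a jump kernel multiplied by a symmetric variable coefficient lying between two positive constants. Another is a multilevel Toeplitz matrix whose symbol is comparable to $|\xi|^\alpha$ on $[-\pi,\pi]^d$, such as the sum of the Riesz differences in the coordinate directions. In both cases the same $D$ is added, and the weights are computed from $H$.
\end{remark}

\section{Implementation and complexity}\label{sec:impl}

The weights are defined by systems with matrices $\omega_j+H$. We solve these in decreasing order of $j$, preconditioning each with the weights already found. Chains of shifted matrices are used in a similar way for row sampling in \cite{LMP}. All operation counts refer to exact arithmetic.

\begin{theorem}\label{thm:setup}
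Let $H$ satisfy (\ref{eq:H}), let $S$ be admissible, and let a number $0<\omega_0\le\lambda_{\min}(H)$ be given. Put $\kappa_0=\|H\|/\omega_0$ and $\omega_j=2^j\omega_0$, and let $L\le\log_2\kappa_0+2$ be minimal with $\omega_L\ge2\|\nu\|_\infty$. A deterministic algorithm using
\[
\mathcal O\big(L^2\log(L+2)\log(2n\kappa_0)\big)
\]
products with $H$ or $S(\omega_j)$, and as many vector operations, computes weights $\tilde\phi_j$ with the following property. The resulting preconditioner $\widetilde P$ satisfies the bounds of Theorem \ref{thm:main} up to a factor $4$ on each side. Under the hypotheses of Theorem \ref{thm:frac} it satisfies the bounds of that theorem up to the same factor; the implied constant then depends on $d$, $\alpha$ and $c_w$.
\end{theorem}
\begin{proof}
Suppose that $0\le\tilde\chi_j\le1$ and $\|\tilde\chi_j-\chi_j\|_\infty\le\eta\le1$ for all $j$. Then $\tilde\phi_j=\tilde\chi_j(\tilde\chi_j-\tilde\chi_{j-1})_+^{1/2}$ differs from $\phi_j$ by at most $3\sqrt\eta$ in each entry. Since $\|S(\omega_j)\|\le1/\omega_j$ and $\sum_j1/\omega_j\le2/\omega_0$, the triangle inequality gives
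\begin{equation}\label{eq:pert}
\big|\langle\widetilde Pf,f\rangle^{1/2}-\langle Pf,f\rangle^{1/2}\big|^2\le18\,\eta\,\omega_0^{-1}\|f\|^2\le18\,\eta\,\kappa_0\langle H^{-1}f,f\rangle .
\end{equation}
So it suffices to achieve $\eta=c\kappa_0^{-2}$ with a small constant $c$.

For $j\ge L-1$ we have $\omega_j\ge\|\nu\|_\infty$, and hence $\omega_j+H\preceq2(\omega_j+N)$. Thus $S(\omega_j)$ preconditions $\omega_j+H$ with condition number at most $2$.

For $j\le L-2$, apply Method \ref{meth} to $H'=\omega_j+H$ with the shifts $\omega_i-\omega_j$, $j<i\le L$. The first shift is $\omega_j\le\lambda_{\min}(H')$, consecutive ratios lie in $[2,3]$, and the last shift is at least $\omega_j+\|\nu\|_\infty=\|H'\one\|_\infty$. The matrices $S(\omega_i)$ satisfy (\ref{eq:adm}) for $H'$ at these shifts. The survival vectors of $H'$ are $(1-\omega_j/\omega_i)\chi_i$, which by induction are known to accuracy $\eta$. Since $\|H'\|/\omega_j\le2\kappa_0$, Theorem \ref{thm:main} and (\ref{eq:pert}) provide a preconditioner for $H'$ with condition number $\mathcal O(\log^2(L+2))$.

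In either case, solve $(\omega_j+H)\chi_j=\omega_j\one$ by PCG from the zero vector. A relative energy error $\varepsilon$ gives an entrywise error of at most $\varepsilon\sqrt n$, because $\|\chi_j\|_{\omega_j+H}^2\le\omega_jn$. Hence $\mathcal O(\log(L+2)\log(2n\kappa_0))$ iterations, followed by clipping to $[0,1]$, give accuracy $\eta$. Each iteration needs $\mathcal O(L)$ products, and there are $L+1$ systems. Errors do not accumulate, since earlier approximations enter only through the preconditioner.
\end{proof}

\begin{remark}\label{rem:large}
The number of shifts can be made independent of $\|D\|$. Let $T$ satisfy (\ref{eq:stencil}), so that $\|T\|\le2t_0$, and let $\Omega'=\{x:D_{xx}\le2t_0\}$ and $\Omega''=\Omega\setminus\Omega'$. The part $g''$ of a vector supported in $\Omega''$ satisfies $\|g''\|_T\le\|g''\|_D$. The triangle inequality therefore shows that $H$ and $H_{\Omega'\Omega'}\oplus D_{\Omega''\Omega''}$ bound each other up to a factor $3$. We invert the second block directly and apply the method to the first, whose norm is at most $4t_0$.
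\end{remark}

We return to the Schr\"odinger system. The outer iteration below is of the PMHSS type \cite{BBC}.

\begin{corollary}\label{cor:nls}
Let $T$ satisfy (\ref{eq:stencil}), let $D\ge0$ be any diagonal matrix, and put $H=T+D+I$ and $L_*=2+\log_2(1+t_0)$. After a setup of $\mathcal O(L_*^2\log L_*\,(L_*+\log n))$ FFTs, system (\ref{eq:complex}) can be solved to relative error $\varepsilon\le\frac12$ in the $H$-norm with
\[
\mathcal O\big(L_*\log L_*\,\log(1/\varepsilon)\big)
\]
FFTs. If $T=\mu\mathsf T_{\Omega\Omega}$ as in Theorem \ref{thm:frac}, then $\mathcal O(L_*\log(1/\varepsilon))$ FFTs suffice after the setup, with constants depending on $d$, $\alpha$ and $c_w$.
\end{corollary}
\begin{proof}
Apply Remark \ref{rem:large} with $D+I$ in place of $D$, and Theorem \ref{thm:setup} with $\omega_0=1$. Chebyshev acceleration of degree $\mathcal O(\log L_*)$ gives a matrix $B$ with $\|I-BH\|_H\le\frac1{10}$. In the fractional case a bounded degree suffices. Iterate
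\[
\mathbf u\leftarrow\mathbf u+\tfrac{1+\imath}2\,B\big(\mathbf f-(T+D-\imath I)\mathbf u\big).
\]
The matrix $Y=\frac{1+\imath}2H^{-1}(T+D-\imath I)$ is normal and commutes with $H$. Its spectrum lies on the segment joining $\frac{1-\imath}2$ and $\frac{1+\imath}2$, so $\|Y\|_H$ and $\|I-Y\|_H$ are at most $1/\sqrt2$. The iteration matrix is $(I-Y)+(I-BH)Y$, and its $H$-norm is at most $1.1/\sqrt2<0.8$.
\end{proof}

For the LICD scheme with time step $\tau$ and mesh size $h$, one has $t_0=\mathcal O(\tau h^{-\alpha})$. The number of outer iterations is independent of $h$, $\tau$ and $D$. Each costs $\mathcal O(\log(2+\tau h^{-\alpha}))$ FFTs.

\section{Lower bounds}

An alternating splitting iteration uses only functions of $T$ and functions of $D$. This remains true for any choice of shifts and any polynomial acceleration. The next theorem shows that such methods cannot match Theorem \ref{thm:main}. Its proof is an instance of the polynomial method \cite{NS}.

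\begin{theorem}\label{thm:sqrt}
For each integer $k\ge2$ there are a circulant $T$ of order $k^2$ and a diagonal $D$ with entries in $\{0,1\}$ such that the following holds. The matrix $T$ is symmetric with nonpositive off-diagonal entries and zero row sums, and $H=T+D$ is positive definite with condition number $\kappa\in[k,4k]$. Let $B$ be any linear combination of products of functions of $T$ and functions of $D$, with at most $r$ functions of $T$ in each product. If $\|I-BH\|_H\le\frac12$, then
\[
r\ge\sqrt{\kappa/52}-2 .
\]
\end{theorem}
\begin{proof}
Let $\Pi$ average over each residue class modulo $k$, and put $T=I-\Pi$. Let $D$ have exactly $i$ ones in the $i$th class, $1\le i\le k$. On this class, with $p=i/k$, the eigenvalues of $H$ lie in $\{1,\,2,\,1\pm\sqrt{1-p}\}$, and $1\pm\sqrt{1-p}$ both occur. This gives the bounds on $\kappa$.

Let $u$ be the normalized indicator of the class. There $H^{-1}\one$ equals $1/p$ where $D=1$ and $2/p$ where $D=0$. Thus $p\langle H^{-1}u,u\rangle=2-p$.

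Functions of $T$ are affine in $\Pi$, and functions of $D$ are affine in $D$. On the class, $\Pi=uu^\top$ and $u^\top Du=p$. Hence $Q(p)=p\operatorname{Re}\langle Bu,u\rangle$ is given by a single polynomial of degree at most $r+2$, with $Q(0)=0$. The hypothesis on $B$ implies $\frac12\le Q(i/k)\le3$ for $1\le i\le k$.

Let $m=\max_{[0,1]}|Q'|$. Then $m\ge k/2$, and $|Q|\le3+m/(2k)$ on $[0,1]$. Markov's inequality gives $m\le(r+2)^2(6+m/k)$. Therefore $(r+2)^2\ge k/13\ge\kappa/52$.
\end{proof}

The coefficients of $B$ in Theorem \ref{thm:sqrt} may depend on $T$ and $D$, so tuning the parameters does not help. The SW weights escape the bound because they distinguish points at which $D$ takes the same value. Even with arbitrary weights, logarithmically many shifted inverses are needed for a bounded condition number.

\begin{theorem}\label{thm:terms}
For each integer $p\ge2$ there are a symmetric circulant $T$, with nonpositive off-diagonal entries and zero row sums, and a positive diagonal $D$ such that $H=T+D$ has condition number between $4^p$ and $5\cdot4^p$, and the following holds. If
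\[
B=\sum_{i=1}^k\Phi_i(\omega_i+T)^{-1}\Phi_i,\qquad K^{-1}H^{-1}\preceq B\preceq H^{-1},
\]
with real diagonal matrices $\Phi_i$ and shifts $\omega_i>0$, then $kK\ge c\,p$.
\end{theorem}
\begin{proof}
Let $m=2^p$, and let $T$ be the circulant of order $pm$ with entries $2,-1,-1$ at the offsets $0,\pm p$. It is a direct sum of $p$ Laplacians of cycles of length $m$. Put $D=\lambda_a=4^{-a}$ on the $a$th cycle, $1\le a\le p$. Each diagonal entry of $(\omega+T)^{-1}$ equals
\[
G(\omega)=\frac1m\sum_{l=0}^{m-1}\frac1{\omega+4\sin^2(\pi l/m)} .
\]
Comparison with an integral gives $G(\omega)\le(m\omega)^{-1}+\omega^{-1/2}$ and $G(\lambda_a)\ge c\lambda_a^{-1/2}$. Also $\omega G(\omega)\le1$.

Each term of $B$ is at most $H^{-1}$, so $\Phi_iH\Phi_i\preceq\omega_i+T$. Test this inequality with the indicator of a cycle and with coordinate vectors. The mean $e_{ia}$ of the diagonal of $\Phi_i^2$ on the $a$th cycle then satisfies $e_{ia}\le\min\{\omega_i/\lambda_a,\,1+\omega_i\}$. Using the first bound when $\omega_i\le\lambda_a$, and the second otherwise, we find
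\[
e_{ia}\,G(\omega_i)\sqrt{\lambda_a}\le\min\Big\{\frac{\omega_i}{\lambda_a},\frac{\lambda_a}{\omega_i}\Big\}^{1/2}+\sqrt{\lambda_a}+\frac1{m\sqrt{\lambda_a}} .
\]
The sum of the right side over $a$ is bounded by an absolute constant. On the other hand, the diagonal entries in $B\succeq K^{-1}H^{-1}$ give $\sum_ie_{ia}G(\omega_i)\sqrt{\lambda_a}\ge c/K$ for every $a$. Summing over $a$ yields $cp/K\le Ck$.
\end{proof}

\section{Concluding remarks}

For symmetric M-matrices with nonnegative row sums, adding an arbitrary nonnegative diagonal or restricting to an arbitrary subset costs only polylogarithmically many shifted solves with the original matrix. The diagonal scalings must, in general, reflect the arrangement of the entries of $D$ as well as their values, and survival probabilities supply this information. For fractional Laplacians the resulting condition number is independent of the mesh, the domain and the potential in each fixed dimension.

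Several questions remain. Firstly, we do not know whether some preconditioner of this form avoids the factor $(\log\log\kappa)^2$ for every matrix satisfying (\ref{eq:H}). Secondly, the constants produced by our proofs are large, and we report no numerical experiments. The results are therefore asymptotic guarantees, and practical efficiency has yet to be assessed. Thirdly, the setup depends on $D$. It can be reused between time steps while $T+D+I$ stays spectrally equivalent to its earlier value, but a cheaper update would be useful. Finally, large attractive potentials destroy the positivity on which our analysis rests and are not covered.

\end{document}
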